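\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\IN}{\mathcal{I}_{\mathbb{N}}}

\begin{document}
\title{A Short Proof of the Reduction from Linear Network Coding to Linear Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
El Rouayheb, Sprintson and Georghiades associated an instance of the Index Coding problem with every acyclic network of $m$ unit-capacity edges. They proved that this instance has a linear code of rate $m$, the least possible, if and only if the network has a linear code over the same field and with the same block length.

We give a short, self-contained proof of their theorem. The transmissions of a linear code of rate $m$ span the kernel of a substitution, which replaces each edge message by a linear function of the source messages. After the substitution, the list of clients is the definition of a network code, up to a change of basis on the input and output edges. Both implications follow together, with no construction of decoders, no matrix computation and no induction on the network.
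\end{abstract}

\section{Introduction}

In the Network Coding problem, which goes back to Ahlswede et al.~\cite{ACLY00}, messages must be carried across a network whose nodes may compute functions of what they receive. In the Index Coding problem \cite{BK98,BBJK06}, a single server broadcasts to clients that already know some of its messages, and tries to meet their demands with few transmissions.

For example, let each of three clients want a different one of the messages $a,b,c$ and know the other two. The single transmission $a+b+c$ serves them all. One way to see this is to declare the transmission to be zero, that is, to substitute $-a-b$ for $c$. The messages become $a$, $b$ and $-a-b$, and each is now a linear function of the other two. Our proof applies this test to a larger instance.

El Rouayheb, Sprintson and Georghiades \cite{ESG08,ESG10} reduced linear network coding to linear index coding. In one direction, their proof gives decoders for five families of clients. In the other, it inverts a block of the encoding matrix, transfers the decoders to the normalized code, and compares matrix coefficients.

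Effros, El Rouayheb and Langberg \cite{EEL15} extended the result to non-linear codes and to positive error probability, using a slightly different instance. The zero-error case of their argument, written out by Gupta and Rajan \cite[Th.~1]{GR16} for more general demands, is the simplest earlier proof that we know for arbitrary networks. In one direction, it gives decoders for three families of clients. In the other, it fixes a value of the broadcast and shows that every source tuple is compatible with that value. It then uses the decoders as local encoding functions and verifies the resulting code by induction on the edges.

\subsection*{Contributions}

We prove the main theorem of \cite{ESG08}, for the original instance and for every finite field and block length, by one chain of equivalences. A one-line dimension count takes the place of the matrix inversion of \cite{ESG08} and of the counting step of \cite{EEL15}. The decoders, the comparison of coefficients and the induction are not needed. As an application, for networks in which no edge is both an input and an output, we express the optimal linear rate of the instance even when the network has no linear solution.

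The ingredients are known, and our contribution is the way they are put together. The description of linear decoding by spans is standard \cite{BBJK06,DSC11}. Working modulo the transmissions is the linear counterpart of fixing the broadcast in \cite{EEL15}. It is also a form of the duality between index codes and storage codes, due to Mazumdar \cite{M14} and to Shanmugam and Dimakis \cite{SD14}; see also \cite[Th.~5.4]{BKL11}. For multiple-unicast networks and other index coding instances, related correspondences were given by Riis \cite{R07} and by Choudhary, Gummadi and Krishnan \cite{CGK17}. None of these results is assumed below.

\section{Model}

Fix a finite field $\mathbb{F}_q$ and a block length $n$. A \emph{message} is a vector of $n$ packets, and distinct packets are independent variables over $\mathbb{F}_q$. If $T$ is a vector of linear forms in the packets, or a collection of such vectors, then $\spn{T}$ denotes the span of all its entries. Thus a vector $u$ is a linear function of $T$ exactly when $\spn{u}\subseteq\spn{T}$.

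\subsection{Network Coding}

Let $G(V,E)$ be a directed acyclic graph with edges $e_1,\dots,e_m$. The \emph{parents} of an edge $e$ are the edges entering its tail, and they form the set $\mathcal{P}(e)$. The \emph{input} edges $S=\{e_1,\dots,e_k\}$ are those without parents. The \emph{output} edges $D$ are those that are not parents of any edge. A network $\mathbb{N}(G(V,E),X,\delta)$ also specifies messages $X=\{x_1,\dots,x_k\}$, one for each input edge, and an onto demand function $\delta:D\to X$.

\begin{definition}[Linear Network Code]
A linear $(n,q)$ network code assigns to each edge $e_i$ a vector $f_i$ of $n$ forms in $\spn{X}$, so that
\begin{itemize}
\item[(N1)] $f_i=x_i$ for $e_i\in S$;
\item[(N2)] $f_i=\delta(e_i)$ for $e_i\in D$;
\item[(N3)] $\spn{f_i}\subseteq\spn{f_j:e_j\in\mathcal{P}(e_i)}$ for $e_i\in E\setminus S$.
\end{itemize}
\end{definition}

Condition (N3) says that $e_i$ has a linear local encoding function.

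\subsection{Index Coding}

An instance $\mathcal{I}(Y,R)$ consists of a set $Y$ of messages and a set $R$ of clients. The client $(z,H)$ wants $z\in Y$ and knows $H\subseteq Y\setminus\{z\}$.

\begin{definition}[Linear Index Code]
A linear $(n,q)$ index code is a list of $\ell$ forms in $\spn{Y}$, the \emph{transmissions}, such that for each $(z,H)\in R$ the message $z$ is a linear function of $H$ and the transmissions. Its rate is $\ell/n$.
\end{definition}

We write $\lambda^*(n,q)$ for the least rate of such a code, and
$$\mu(\mathcal{I})=\max_{H\subseteq Y}|\{z:(z,H)\in R\}|.$$

If the transmissions span $B$, the decoding requirement is
\begin{equation}\label{eq:valid}
\spn{z}\subseteq\spn{H}+B\quad\text{for all }(z,H)\in R.
\end{equation}
Call a subspace $B\subseteq\spn{Y}$ \emph{valid} if it satisfies \eqref{eq:valid}. It suffices to transmit a basis, so $n\lambda^*(n,q)$ is the least dimension of a valid subspace.

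Let $\pi$ be any linear map on $\spn{Y}$ with kernel $B$, applied to vectors entry by entry. The preimage of $\spn{\pi H}$ is $\spn{H}+B$, so \eqref{eq:valid} is equivalent to
\begin{equation}\label{eq:image}
\spn{\pi z}\subseteq\spn{\pi H}\quad\text{for all }(z,H)\in R.
\end{equation}

\section{Main Result}

We first recall the construction of \cite{ESG08}.

\begin{definition}
Given a network $\mathbb{N}(G(V,E),X,\delta)$, the instance $\IN(Y,R)$ has messages $Y=X\cup\{y_1,\dots,y_m\}$ and clients $R=R_1\cup\dots\cup R_5$, where
\begin{align*}
R_1&=\{(x_i,\{y_i\}):e_i\in S\},\\
R_2&=\{(y_i,\{x_i\}):e_i\in S\},\\
R_3&=\{(y_i,\{y_j:e_j\in\mathcal{P}(e_i)\}):e_i\in E\setminus S\},\\
R_4&=\{(\delta(e_i),\{y_i\}):e_i\in D\},\\
R_5&=\{(y_i,X):e_i\in E\}.
\end{align*}
\end{definition}

As noted in \cite{ESG08}, $\mu(\IN)=m$. Indeed, $R_5$ gives $\mu(\IN)\ge m$. Clients with $H\subseteq X$ want only the $m$ messages $y_i$. Clients with $H=\{y_i\}$ and $e_i\in D$ want only the $k\le m$ messages in $X$. All other clients lie in $R_1\cup R_3$, which has $m$ members.

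\begin{theorem}[El Rouayheb, Sprintson, Georghiades]\label{th:main}
For every network $\mathbb{N}$, block length $n$ and field $\mathbb{F}_q$, the instance $\IN$ satisfies $\lambda^*(n,q)=\mu(\IN)$ if and only if $\mathbb{N}$ has a linear $(n,q)$ network code.
\end{theorem}

\begin{IEEEproof}
By the clients in $R_5$, every valid $B$ satisfies
\begin{equation}\label{eq:sum}
\spn{X}+B=\spn{Y}.
\end{equation}
Hence $\dim B\ge nm$, with equality exactly when the sum is direct, that is, when $B$ is the kernel of a projection $\pi$ of $\spn{Y}$ onto $\spn{X}$. So $\lambda^*(n,q)=m$ if and only if some such projection satisfies \eqref{eq:image}.

These projections are the substitutions $x_i\mapsto x_i$, $y_i\mapsto f_i$, where each $f_i$ is an arbitrary vector of $n$ forms in $\spn{X}$. For a substitution, \eqref{eq:image} is automatic on $R_5$. On $R_1\cup R_2$, $R_4$ and $R_3$ it reads, respectively,
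\begin{align}
\spn{f_i}&=\spn{x_i}, && e_i\in S,\label{eq:in}\\
\spn{f_i}&\supseteq\spn{\delta(e_i)}, && e_i\in D,\label{eq:out}\\
\spn{f_i}&\subseteq\spn{f_j:e_j\in\mathcal{P}(e_i)}, && e_i\in E\setminus S.\label{eq:local}
\end{align}
The inclusion \eqref{eq:out} can only be an equality, since $f_i$ has $n$ entries and $\dim\spn{\delta(e_i)}=n$.

Thus \eqref{eq:in}--\eqref{eq:local} are (N1)--(N3) with equality of spans in place of equality of vectors. Every linear network code satisfies them. Conversely, in any solution we may replace $f_i$ by $x_i$ on $S$ and by $\delta(e_i)$ on $D$. This changes no span, and so gives a linear network code. (On an edge in $S\cap D$ the two replacements agree, because $\spn{x_i}=\spn{\delta(e_i)}$ forces $x_i=\delta(e_i)$.)
\end{IEEEproof}

\begin{remark}
The entries of the vectors $y_i-f_i$ form a basis of $\ker\pi$. Up to sign, they are the transmissions used in \cite{ESG08}. They are optimal among non-linear codes as well: for fixed $X$, the clients in $R_5$ force the $q^{nm}$ values of $(y_1,\dots,y_m)$ to produce distinct broadcasts.
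\end{remark}

\section{Applications}

The same argument measures how far $\lambda^*(n,q)$ is from $m$ when the network has no linear solution. In this section we assume $S\cap D=\emptyset$.

Suppose that the forms in a subspace $K\subseteq\spn{X}$ are given to every node for free. A linear network code \emph{with help $K$} satisfies (N1), (N2) and, in place of (N3),
$$\spn{f_i}\subseteq\spn{f_j:e_j\in\mathcal{P}(e_i)}+K,\qquad e_i\in E\setminus S.$$
Let $\kappa(n,q)$ be the least dimension of a subspace $K$ for which such a code exists. The choice $K=\spn{X}$ always works.

\begin{proposition}
If $S\cap D=\emptyset$, then $\IN$ satisfies
$$\lambda^*(n,q)=m+\kappa(n,q)/n.$$
\end{proposition}

\begin{IEEEproof}
Given a code with help $K$, let $\pi:\spn{Y}\to\spn{X}/K$ substitute $f_i$ for $y_i$ and then reduce modulo $K$. This map is onto and satisfies \eqref{eq:image}. Its kernel is therefore valid and has dimension $nm+\dim K$.

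Conversely, let $B$ be valid and put $K=B\cap\spn{X}$. By \eqref{eq:sum}, $\dim K=\dim B-nm$, and each $y_i$ is congruent modulo $B$ to a vector $f_i$ of forms in $\spn{X}$. Forms in $\spn{X}$ that are congruent modulo $B$ are congruent modulo $K$. Hence \eqref{eq:valid} gives \eqref{eq:in}--\eqref{eq:local} modulo $K$. Replace $f_i$ by $x_i$ on $S$ and by $\delta(e_i)$ on $D$. Modulo $K$, the span on an input edge is unchanged, and the span on an output edge can only shrink. Output edges are not parents, so \eqref{eq:local} still holds modulo $K$. We obtain a code with help $K$.
\end{IEEEproof}

This identity is close in spirit to the correlated unicast codes of \cite{SD14}, and to the equivalence of linear capacity regions proved by Wong, Langberg and Effros \cite{WLE13}.

\section{Conclusion}

A linear index code of rate $m$ for $\IN$ spans the kernel of a substitution $y_i\mapsto f_i$, and the clients can decode exactly when the $f_i$ form a network code, up to bases on the input and output edges. This proves the theorem of \cite{ESG08} in full. The argument relies on linearity; for the equivalence between non-linear codes we refer to \cite{EEL15}.

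\end{document}
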